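\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\LARGE\bf Exact level correlations in the Rosenzweig--Porter crossover regime for finite-variance and quasirandom perturbations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
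\end{center}

\begin{abstract}
We study the matrices $H=A+(\lambda/N)W$, where $A$ is diagonal with independent elements of bounded density $\nu$. For Gaussian $W$, Datta and Kunz computed the large $N$ limit of the generating function of the level correlations. We compute this limit, for any number of levels, for every Wigner matrix $W$ with centred elements of finite variance. The energy $e$ may be any point at which the Stieltjes transform of $\nu$ has a finite, non-real boundary value. The result is a series of ordinary integrals which converges geometrically at every value of the coupling $\Lambda=\lambda\nu(e)$. If $\nu$ is H\"older continuous near $e$, the same formula holds for a class of non-random matrices $W$, which contains all symmetric sign matrices of norm $O(\sqrt N)$. The spectral form factor is a series with non-negative terms and is entire in $\Lambda$, so that its virial expansion always converges. Its behaviour at small times depends only on the variance of the matrix elements, whereas its first virial coefficient determines the whole distribution of their modulus.
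\end{abstract}

\section{Introduction}

Two kinds of level statistics are commonly found in quantum systems. Chaotic systems follow the Wigner--Dyson ensembles of Random Matrix Theory \cite{BGS}, and generic integrable systems have uncorrelated levels \cite{BT}. Neither law depends on the details of the Hamiltonian. An integrable system subjected to a weak perturbation shows statistics of an intermediate kind, and one would like to know which properties of the perturbation these statistics retain.

The standard model for this question is that of Rosenzweig and Porter \cite{RP},
\begin{equation}
H=A+\frac{\lambda}{N^{\alpha}}\,W .
\end{equation}
Here $A$ is an $N\times N$ diagonal matrix with independent elements of density $\nu$, and $W$ is a self-adjoint matrix with elements of order one. When $W$ is Gaussian, the local statistics is known to be Poissonian for $\alpha>1$ and of Wigner--Dyson type for $\alpha<1$ \cite{vSW,LSY}. This paper is about the crossover regime $\alpha=1$.

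For $W$ in the Gaussian Unitary Ensemble, the two-point function in this regime was obtained by Pandey \cite{Pan}, Guhr \cite{Guhr}, and Kunz and Shapiro \cite{KS}. Datta and Kunz \cite{DK} treated the orthogonal and unitary ensembles together. They expressed the limit of the generating function of all correlation functions by finitely many ordinary and Grassmannian integrals. They concluded that, near an energy $e$, the correlations depend on $\lambda$ and $\nu$ only through $\Lambda=\lambda\nu(e)$. Yevtushenko and Kravtsov \cite{YK} introduced an expansion of the form factor in the number of interacting levels, called the virial expansion, and computed its two-level and three-level terms; see also \cite{LS,KYC}. All these works assume that $W$ is Gaussian. So does the description of the crossover by Dyson's Brownian motion with infinitely many particles, for which we refer to \cite{Tsai,AL}.

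Less is known for other perturbations. Cipolloni, Erd\H os and Henheik \cite{CEH} proved local laws, uniformly in the coupling, for Wigner matrices $W$ with all moments finite. These concern scales larger than the level spacing. Craps, De Clerck, Evnin and Pavlov \cite{CDEP} observed numerically that the crossover in several physical systems deviates from the Gaussian model. It is reproduced, however, by a Wigner matrix whose elements have the same distribution as those of the true perturbation. They proposed that the crossover is governed by this distribution, and posed the analytical study of the resulting ensemble as a problem.

In this article we extend the result of \cite{DK} to two classes of perturbations. The first consists of all Wigner matrices whose elements have a distribution $\mu$ of mean zero and finite variance, normalized to one. We assume that $\nu$ is bounded and that its Stieltjes transform has a finite, non-real boundary value at $e$. The second class consists of \emph{non-random} matrices of norm $O(\sqrt N)$, with moderately sized elements, whose small submatrices are distributed like Wigner matrices. For this class we also assume that $\nu$ is H\"older continuous near $e$. In both cases we compute the limit of the generating function for any number of levels (Theorem~\ref{main}). It is a series whose $m$-th term involves only $m\times m$ matrices, and it converges geometrically for every $\Lambda>0$. The level statistics therefore depends only on $\Lambda$ and $\mu$ (Theorem~\ref{corr}). For our second class, this proves that the perturbation may be replaced by a Wigner matrix, as proposed in \cite{CDEP}.

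For the form factor, with energies measured in units of $\lambda/N$, we obtain
\[
K(k)=e^{-2\pi\Lambda k}\sum_{m\ge1}\frac{(2\pi\Lambda k)^{m-1}}{(m-1)!}\,\kappa_m(k),\qquad 0\le\kappa_m(k)\le m,\qquad k>0,
\]
with explicit coefficients which do not depend on $\Lambda$ (Theorem~\ref{ff}). The virial expansion thus has infinite radius of convergence. The same is true for any number of levels, if the test functions have smooth Fourier transforms of compact support. We also show that the dependence on $\mu$ is real, although it disappears from the logarithmic term of the number variance.

Our formula is an infinite series, whereas that of \cite{DK} contains finitely many integrals. We do not treat infinite variance, and we do not prove that Wigner--Dyson statistics is recovered when $\Lambda\to\infty$.

A few words on the method. We expand ratios of determinants into orthogonal components indexed by sets of diagonal elements. This is Hoeffding's decomposition \cite{Hoe,ES}, the finite analogue of the chaos expansion of a Poisson functional \cite{LP}. When all energies lie in one half-plane, the components can be computed in the limit: averaging over all but finitely many diagonal elements simply gives the remaining levels a width $\pi\Lambda$. For a Cauchy density this comes from Lloyd's argument \cite{Lloyd}, and we reach other densities by interpolation. It extends the factorization of advanced Green's functions found in \cite{DK}, and is related to the Cauchy law of Aizenman and Warzel \cite{AW}. The generating function is the scalar product of two such ratios, and Parseval's identity gives the result.

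\section{Generating Function}

Let $H=A+(\lambda/N)W$ with $\lambda>0$, fix an energy $e$, and put $\mathfrak m(\zeta)=\int\nu(a)(a-\zeta)^{-1}da$. We always assume:
\begin{itemize}
\item[(A)] $\nu$ is bounded, and as $y\downarrow0$, $\mathfrak m(e+iy)$ tends to a finite limit $p+i\pi\nu(e)$ with $\nu(e)>0$.
\end{itemize}
This holds in the setting of \cite{DK}, where $\nu$ is bounded and continuous, at every $e$ where $\nu$ is positive and the principal value $p$ exists. For an arbitrary bounded density it holds at almost every point where $\nu$ is positive. We set
\begin{equation}
\Lambda=\lambda\nu(e),\qquad s=\lambda p+i\pi\Lambda .
\end{equation}
Let $\mu$ be a probability distribution on $\R$ or $\C$, with mean zero and $\int|v|^2\mu(dv)=1$. We assume that $W$ is of one of the following two types.
\begin{itemize}
\item[(W)] $W$ is a Wigner matrix independent of $A$. That is, the $W_{ij}=\overline{W_{ji}}$, $i\le j$, are independent, those with $i<j$ have distribution $\mu$, and the $W_{jj}$ have a fixed real distribution of finite variance.
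\item[(Q)] $W$ is a non-random self-adjoint matrix with
\[
\|W\|\le C\sqrt N,\qquad \max_{i,j}|W_{ij}|\le N^{1/10},\qquad \sum_{i,j}|W_{ij}|^4\le CN^2 .
\]
For every $m$, if $i_1,\dots,i_m$ are independent and uniform in $\{1,\dots,N\}$, the matrix $(W_{i_ai_b})$ converges in distribution to an $m\times m$ matrix of type (W). In this case we also assume that $\nu$ is H\"older continuous near $e$.
\end{itemize}
It is convenient to measure energies from $e$ in units of $\lambda/N$, and to work with
\begin{equation}
\cH=\frac N\lambda(H-e)=X+W,\qquad X=\diag(x_1,\dots,x_N).
\end{equation}
The generating function is
\begin{equation}\label{JN}
J_N=\av{\prod_{\alpha=1}^n\frac{\det(\cH-z_\alpha)}{\det(\cH-w_\alpha)}},
\end{equation}
where the brackets denote the average over $A$ and $W$, and the imaginary parts of $z_\alpha$ and $w_\alpha$ are non-zero and have the same sign $\sigma_\alpha$. Up to the names of the variables, this is the function $J_n^S$ of \cite{DK}.

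All statements of this section hold in both cases (W) and (Q). The proofs of Lemmas~\ref{basic} and \ref{self} in case (Q) are given in Section~\ref{secQ}.

\subsection{Removing one site at finite matrix size}

The $x_j$ have density $\theta_0/N$, where $\theta_0(x)=\lambda\nu(e+\lambda x/N)$. We shall compare it with the Cauchy density $\theta_1/N$, where $\theta_1(x)=\pi^{-1}\im(1/s-x/N)^{-1}$. For $0\le t\le1$ put
\[
\theta_t=(1-t)\theta_0+t\theta_1,\qquad s_t(\xi)=\int\frac{\theta_t(x)\,dx}{x-\xi},\qquad \xi\in\C_+=\{\im\xi>0\}.
\]
Thus $s_0(\xi)=\lambda\mathfrak m(e+\lambda\xi/N)$ and $s_1(\xi)=(1/s-\xi/N)^{-1}$. There is a constant $b$ such that $\theta_t\le b$, and hence $|s_t'(\xi)|\le\pi b/\im\xi$. So $s_t$ is Lipschitz for the hyperbolic metric of $\C_+$. By (A) it is uniformly bounded on the imaginary axis, where it tends to $s$. Comparing $\xi$ with $i|\xi|$, and using Vitali's theorem, we get
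\begin{equation}\label{st}
|s_t(\xi)|\le C\Bigl(1+\log\frac{|\xi|}{\im\xi}\Bigr),\qquad s_t\to s\ \text{ locally uniformly as }N\to\infty .
\end{equation}
The Poisson kernels span a dense subspace of $L^1(\R)$. Therefore $\int f\theta_0\to\Lambda\int f$ for every $f\in L^1(\R)$.

Our estimates are needed for the following \emph{auxiliary ensembles}. On a set $S$ of sites the $x_j$ are frozen at arbitrary real values, and the other $x_j$ are independent with density $\theta_t/N$. The original ensemble is the case $S=\emptyset$, $t=0$. Constants $C,c>0$ may depend on $|S|$, but not otherwise on $S$, nor on $N$, $t$ or the frozen values. They are uniform for spectral parameters in a compact subset of $\C_+$.

For a set $T$ of sites, $\cH_T$ denotes the corresponding principal submatrix. Unless $T$ is mentioned, it is the set of all sites. For $\eta=\im z>0$ we write
\[
G=(\cH_T-z)^{-1},\qquad Y=\im\tr G=\eta\|G\|_2^2,
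\]
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm. Green's functions of submatrices are completed by zeros to $N\times N$ matrices. A superscript $(j)$ means that $T$ is replaced by $T\setminus\{j\}$. Let $v_j=(W_{lj})_{l\in T\setminus\{j\}}$ and define the self-energy
\begin{equation}
g_j(z)=z-W_{jj}+v_j^*G^{(j)}v_j,\qquad \im g_j(z)=\eta\,\bigl(1+\|G^{(j)}v_j\|^2\bigr).
\end{equation}
It does not depend on $x_j$. If $\delta_j$ is the $j$-th basis vector, the Schur complement formula reads
\begin{equation}\label{schur}
G-G^{(j)}=\frac{(\delta_j-G^{(j)}v_j)(\delta_j^*-v_j^*G^{(j)})}{x_j-g_j(z)},\qquad
\frac{\det(\cH_T-z)}{\det(\cH_{T\setminus\{j\}}-z)}=x_j-g_j(z).
\end{equation}
In particular $G_{jj}=(x_j-g_j(z))^{-1}$, and the trace norm of the difference is
\begin{equation}\label{trnorm}
\|G-G^{(j)}\|_1=\frac{\im g_j(z)}{\eta\,|x_j-g_j(z)|}\le\frac1\eta .
\end{equation}

We consider two kinds of functions of a self-adjoint matrix $M$, with all parameters in $\C_+$:
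\begin{equation}\label{kinds}
\text{(i)}\quad F(M)=\prod_\alpha\frac{\det(M-z_\alpha)}{\det(M-w_\alpha)},\qquad\qquad
\text{(ii)}\quad F(M)=(M-z)^{-1}.
\end{equation}
On the empty matrix they equal $1$ and $0$, respectively. The symbols $|F|$ and $(F,F')$ stand for the modulus and $F\overline{F'}$ in case (i), and for the Hilbert--Schmidt norm and scalar product in case (ii). We abbreviate
\[
F=F(\cH),\qquad \omega=1+|F|^2,\qquad g_j=g_j(i).
\]

Choose $r$ so that all the parameters of $F$ lie within hyperbolic distance $r-1$ of $i$, and let $B(g)$ be the closed hyperbolic disc of radius $r$ about $g$. We claim that
\begin{equation}\label{onesite}
F-F^{(j)}=\int\frac{\gamma_j(d\xi)}{x_j-\xi},\qquad \int|\gamma_j|\le C\sqrt{\omega^{(j)}}\,\im g_j,\qquad c\le\frac{\omega}{\omega^{(j)}}\le C,
\end{equation}
for a measure $\gamma_j$ on $B(g_j)$ which does not depend on $x_j$. The function $g_j(\cdot)$ maps $\C_+$ into itself. By the Schwarz--Pick lemma, its values at the parameters lie within distance $r-1$ of $g_j$. In case (ii), the claim now follows from \eqref{schur} and \eqref{trnorm}, with $\gamma_j$ a point mass at $g_j(z)$. In case (i) we have $F=F^{(j)}\Psi(x_j)$, where
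\[
\Psi(\xi)=\prod_\alpha\frac{\xi-g_j(z_\alpha)}{\xi-g_j(w_\alpha)},\qquad
\Psi(x)-1=\frac1{2\pi i}\oint_{\partial B(g_j)}\frac{\Psi(\xi)\,d\xi}{x-\xi}\quad(x\in\R).
\]
After the change of variable $\xi\mapsto(\xi-\re g_j)/\im g_j$, the zeros and poles of $\Psi$ lie in a fixed compact subset of the interior of $B(i)$. Hence $c\le|\Psi|\le C$ on the contour and on $\R$. The contour has length $C\im g_j$, which proves the claim.

Since $|x-\xi|\ge c|x-g_j|$ for real $x$ and $\xi\in B(g_j)$, we obtain in both cases
\begin{equation}\label{incr}
|F-F^{(j)}|^2\le C\,\omega^{(j)}\frac{(\im g_j)^2}{|x_j-g_j|^2}.
\end{equation}

\subsection{Bounds which are uniform in the matrix size}

\begin{lemma}\label{basic}
{\rm(a)} Let $\Omega\ge0$ be a function of $\cH_T$, and let $\Omega^{(j)}\ge0$ be functions of $\cH_{T\setminus\{j\}}$ with $\Omega^{(j)}\le C\Omega$. In the auxiliary ensembles,
\begin{equation}\label{key}
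\frac1N\sum_{j\in T\setminus S}\av{\Omega^{(j)}\im g_j(z)}\le C\av{\Omega\,(1+Y)} .
\end{equation}
{\rm(b)} Let $S$ be a uniformly chosen set of $m$ sites. Then $\|W\|/N\to0$ and $N^{-1}W_{SS^c}W_{S^cS}\to1$ in probability.
\end{lemma}

\begin{proof}[Proof in case {\rm(W)}]
The average of $\im g_j(z)$ over $v_j$ is $\eta+Y^{(j)}\le\eta+\eta^{-1}+Y$, which gives (a). For (b), split the off-diagonal part of $W$ as $W'+W''$, where $W'$ has bounded centred elements and those of $W''$ have variance at most $\epsilon$. Then $\av{\tr W'^4}=O(N^3)$ and $\av{\|W''\|_2^2}\le\epsilon N^2$, while $\sum_j\langle W_{jj}^2\rangle=O(N)$. This proves the first limit. The second is the law of large numbers.
\end{proof}

\begin{lemma}\label{expmom}
Let $\varphi$ be a real function on the closed upper half-plane with Lipschitz constant $1$ and $\varphi(0)=0$, and let $Z=\sum_{l\in T}\varphi(G_{ll})$. In the auxiliary ensembles, for every $u_0$ there is a $C$, independent of $T$ and $\varphi$, such that
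\[
\log\av{e^{|u|Y}}\le C|u|,\qquad \log\av{e^{u(Z-\av Z)}}\le Cu^2\qquad(|u|\le u_0).
\]
\end{lemma}

\begin{proof}
By \eqref{trnorm}, both $|Y-Y^{(j)}|$ and $|Z-Z^{(j)}|$ are at most $\|G-G^{(j)}\|_1\le1/\eta$. For $j\notin S$, the average of $\im G_{jj}$ over $x_j$ is at most $\pi b/N$. As in \cite{Weg,CGK}, it follows that for $0\le u\le u_0$
\[
\av{Ye^{uY}}\le C\sum_j\av{e^{uY^{(j)}}\im G_{jj}}\le C\av{e^{uY}} .
\]
Integration in $u$ gives the first bound.

For the second, we apply \eqref{lsi} to the independent variables $(x_j,(W_{lj})_{l\le j})$, $j\in T$. The function $Z^{(j)}$ does not depend on the $j$-th of them. For $j\notin S$, the average of $(Z-Z^{(j)})^2$ over $x_j$ is at most $C\im g_j(z)/N$. Using \eqref{key}, we obtain
\[
\Ent(e^{uZ})\le Cu^2\sum_j\av{e^{uZ^{(j)}}(Z-Z^{(j)})^2}\le C_1u^2\av{e^{uZ}(1+Y)} .
\]
Inequality \eqref{dual}, with $\psi=2C_1u^2(1+Y)$, now gives
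\[
2\Ent(e^{uZ})\le\av{e^{uZ}\psi}\le\Ent(e^{uZ})+\av{e^{uZ}}\log\av{e^\psi}.
\]
By the first bound, $\Ent(e^{uZ})\le Cu^2\av{e^{uZ}}$. This says that the derivative of $u^{-1}\log\av{e^{uZ}}$ is at most $C$. Its value at $u=0$ is $\av Z$, and the lemma follows.
\end{proof}

The next lemma controls the self-energies. Put $\epsilon_N(g)=\sup_{\xi\in B(g)}|s_1(\xi)-s_0(\xi)|$.

\begin{lemma}\label{self}
{\rm(a)} In the auxiliary ensembles, $|\av{\tr G}|\le C$.

{\rm(b)} Uniformly over the auxiliary ensembles with given $|S|$,
\[
\frac1N\sum_{j\notin S}\av{\omega^{(j)}\,\im g_j\;\epsilon_N(g_j)}\to0 .
\]

{\rm(c)} In the original ensemble,
\[
\lim_{L\to\infty}\limsup_{N\to\infty}\frac1N\sum_j\av{\omega^{(j)}\,\im g_j\;\one_{|g_j|>L}}=0 .
\]
\end{lemma}

The proof in case (W) is in Appendix B. Part (a) alone implies that
\begin{equation}\label{mom}
\av{\omega^q}\le C_q\qquad\text{for every }q>0
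\end{equation}
in the auxiliary ensembles. In case (ii) this is clear from $|F|^2=Y/\eta$. In case (i), we write $\log|F|=\re\sum_\alpha\int_{z_\alpha}^{w_\alpha}\tr G(\zeta)\,d\zeta$. We then use Jensen's inequality, and Lemma~\ref{expmom} with $\varphi$ linear.

\subsection{Averaging over all but finitely many sites}

Let $\av{F|S}$ denote the average of $F$ in the original ensemble over the $x_j$ with $j\notin S$. The matrix $W$ and the variables $x_S=(x_j)_{j\in S}$ are kept fixed. For the two kinds of functions \eqref{kinds}, we define
\begin{equation}
\text{(i)}\quad F^s(M)=e^{s\sum_\alpha(w_\alpha-z_\alpha)}F(M-s),\qquad\qquad\text{(ii)}\quad F^s(M)=F(M-s).
\end{equation}
These functions are bounded and continuous on self-adjoint matrices of a given size.

\begin{proposition}\label{golden}
Let $m\ge0$ and $x\in\R^m$. Then
\[
\binom Nm^{-1}\sum_{|S|=m}\av{\bigl|\av{F|S}-F^s(\cH_S)\bigr|^2},
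\]
evaluated at $x_S=x$, is bounded uniformly in $N$ and $x$, and tends to zero as $N\to\infty$.
\end{proposition}

\begin{proof}
By \eqref{mom}, the difference has bounded fourth moment. It is therefore enough to show that it tends to zero in probability when $S$ is chosen uniformly.

Let $\av{F|S}_t$ be the same average with $\theta_t$ in place of $\theta_0$. Its derivative in $t$ is a sum over $j\notin S$. In the $j$-th term, $x_j$ is integrated against $(\theta_1-\theta_0)/N$. This integration annihilates $F^{(j)}$, and by \eqref{onesite} it turns $F-F^{(j)}$ into $N^{-1}\int(s_1-s_0)\,d\gamma_j$. Lemma~\ref{self}(b) shows that $\av{F|S}_0-\av{F|S}_1$ tends to zero in $L^1$.

It remains to compute the Cauchy average. As a function of the $x_j$, $j\notin S$, the quantity $F$ is bounded and analytic for $\im x_j\le0$. By Poisson's formula, $\av{F|S}_1$ is its value when all these variables equal $N/s$. Put $\mathcal R(z)=(N/s+W_{S^c}-z)^{-1}$. By Lemma~\ref{basic}(b), $\|N\mathcal R(z)-s\|\to0$, and hence
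\[
\tr\mathcal R(z)\to s,\qquad W_{SS^c}\mathcal R(z)W_{S^cS}\to s ,
\]
in probability and locally uniformly in $z$. In case (i) we use
\[
\det(\cH-z)=\det\mathcal R(z)^{-1}\,\det\bigl(\cH_S-z-W_{SS^c}\mathcal R(z)W_{S^cS}\bigr).
\]
The first factors contribute $\exp\sum_\alpha\int_{z_\alpha}^{w_\alpha}\tr\mathcal R(\zeta)\,d\zeta$, which tends to $e^{s\sum(w_\alpha-z_\alpha)}$. The second factors contribute $F(\cH_S-s)+o(1)$. In case (ii), the $S\times S$ block of the inverse is $(\cH_S-z-s)^{-1}+o(1)$. The other blocks have Hilbert--Schmidt norm $O(N^{-1/2})$ in probability, because $\|\mathcal R\|=O(N^{-1})$ and $\|W_{SS^c}\|_2=O(N^{1/2})$.
\end{proof}

\subsection{The limit of infinite matrix size}

For a function $\Phi$ on matrices and an $m\times m$ matrix $M$, we define
\begin{equation}
\widehat\Phi(M)=\sum_{T\subset\{1,\dots,m\}}(-1)^{m-|T|}\,\Phi(M_T).
\end{equation}
Let $V$ be an $m\times m$ Wigner matrix with zero diagonal and distribution $\mu$ above the diagonal. We write $\E$ for the average over $V$, and put
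\[
h_m=\diag(x_1,\dots,x_m)+V .
\]
Going back to the general parameters of \eqref{JN}, we set
\begin{equation}
D_\pm(M)=\prod_{\alpha:\ \sigma_\alpha=\pm1}\frac{\det(M-z_\alpha\mp i\pi\Lambda)}{\det(M-w_\alpha\mp i\pi\Lambda)} .
\end{equation}
We can now state our main result.

\begin{theorem}\label{main}
Assume {\rm(A)} and either {\rm(W)} or {\rm(Q)}. For every $n$ and every $\lambda>0$,
\begin{equation}\label{mainformula}
\lim_{N\to\infty}J_N=\exp\Bigl(\sum_{\alpha=1}^n(\lambda p+i\pi\Lambda\sigma_\alpha)(w_\alpha-z_\alpha)\Bigr)
\sum_{m=0}^\infty\frac{\Lambda^m}{m!}\,\E\int_{\R^m}\widehat D_+(h_m)\,\widehat D_-(h_m)\,dx ,
\end{equation}
where the term $m=0$ equals $1$. The integrals converge absolutely. If $\eta$ is the smallest of the numbers $|\im z_\alpha|$, $|\im w_\alpha|$, then the $m$-th term is $O(q^m)$ for every
\[
q>\frac{\pi\Lambda}{\pi\Lambda+\eta}.
\]
If the average in \eqref{JN} is taken over $A$ alone, it converges in $L^1$ to the same limit.
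\end{theorem}

We derive the theorem from the following form of Parseval's identity.

\begin{proposition}\label{parseval}
If $F$ and $F'$ are of the same kind, then the average of $(F,F')$ over $A$ converges in $L^1$ to
\begin{equation}\label{pars}
\sum_{m=0}^\infty\frac{\Lambda^m}{m!}\,\E\int_{\R^m}\bigl(\widehat{F^s}(h_m),\widehat{F'^s}(h_m)\bigr)\,dx ,
\end{equation}
and this expression converges absolutely.
\end{proposition}

\begin{proof}
Let $F_{=S}=\sum_{T\subset S}(-1)^{|S\setminus T|}\av{F|T}$ be the Hoeffding components of $F$ for fixed $W$ (Appendix A). The average of $(F,F')$ over $A$ equals that of $\sum_S(F_{=S},F'_{=S})$. Write $\Delta_j=F-F^{(j)}$, and let $\E_j$ be the average over $x_j$ alone. Then $F-\E_jF=\Delta_j-\E_j\Delta_j$.

We first discard large sets $S$. By \eqref{hoeff}, \eqref{incr}, \eqref{key}, \eqref{mom} and Lemma~\ref{expmom},
\begin{equation}\label{influence}
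\sum_S|S|\av{|F_{=S}|^2}\le\sum_j\av{|\Delta_j|^2}\le\frac CN\sum_j\av{\omega^{(j)}\im g_j}\le C .
\end{equation}
Thus the sets with $|S|>m_0$ contribute at most $C/m_0$ to $\av{|F|^2}$.

Next we discard large values of the $x_j$. The integral $\int_{|x|>R}\im(x-g)^{-1}dx$ is at most $\pi$, and it is at most $4L/R$ when $|g|\le L\le R/2$. By \eqref{incr}, \eqref{influence} and Lemma~\ref{self}(c), the quantity
\[
\beta_N(R)=\sum_j\av{|\Delta_j|^2\one_{|x_j|>R}}
\]
therefore satisfies $\lim_R\limsup_N\beta_N(R)=0$. By Schwarz's inequality,
\[
|\E_j\Delta_j|^2\le\frac{4bR}N\,\E_j|\Delta_j|^2+2\,\E_j\bigl(|\Delta_j|^2\one_{|x_j|>R}\bigr).
\]
Let $\chi_S$ be the indicator of $x_S\in[-R,R]^S$. Using \eqref{hoeff} again, we find
\begin{equation}\label{tight}
\sum_S\av{(1-\chi_S)|F_{=S}|^2}\le\sum_j\av{|F-\E_jF|^2\one_{|x_j|>R}}\le6\beta_N(R)+\frac{CR}N .
\end{equation}

Now fix $m$ and $R$. The difference $F_{=S}-\widehat{F^s}(\cH_S)$ is a signed sum of the differences $\av{F|T}-F^s(\cH_T)$ over $T\subset S$. The density of $x_S$ is at most $(b/N)^m$. Proposition~\ref{golden} and dominated convergence on $[-R,R]^m$ give
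\[
\sum_{|S|=m}\av{\chi_S\bigl|F_{=S}-\widehat{F^s}(\cH_S)\bigr|^2}\to0 .
\]
Up to an error which tends to zero in $L^1$, the average over $A$ of $\sum_{|S|=m}\chi_S(F_{=S},F'_{=S})$ is therefore
\[
\int_{[-R,R]^m}\Bigl[N^{-m}\sum_{|S|=m}\bigl(\widehat{F^s},\widehat{F'^s}\bigr)(\diag x+W_S)\Bigr]\prod_{j=1}^m\theta_0(x_j)\,dx .
\]
In case (W), terms with disjoint sets $S$ are independent, so the square bracket has variance $O(1/N)$. In case (Q), we may average over the orderings of each $S$ without changing the integral. In either case the bracket converges boundedly, in $L^1$ for each $x$, to $1/m!$ times the average of the summand over an $m\times m$ Wigner matrix. By the remark after \eqref{st}, each $\theta_0$ may then be replaced by $\Lambda$.

For $F'=F$, the limits so obtained are non-negative, and their sum over $m$ is at most $\limsup\av{|F|^2}$, whatever the value of $R$. When $R\to\infty$, the diagonal of the Wigner matrix can be absorbed in $x$. Hence \eqref{pars} is finite for $F'=F$, and by Schwarz's inequality it converges absolutely in general. Letting $R$ and $m_0$ tend to infinity, with the help of \eqref{influence} and \eqref{tight}, we obtain the proposition.
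\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The product in \eqref{JN} equals $F\overline{F'}$, with $F$ and $F'$ of kind (i). Here $F$ contains the factors with $\sigma_\alpha=1$, and $F'$ the complex conjugates of the others. We apply Proposition~\ref{parseval} and remove the real shift $\lambda p$ from the integrals by translating all the $x_j$. This gives \eqref{mainformula} and the last assertion.

To estimate the terms, let $\Lambda<\Lambda'<\Lambda+\eta/\pi$, and move all the $z_\alpha,w_\alpha$ towards the real axis by $\pi(\Lambda'-\Lambda)$. A model of type (W) with coupling $\Lambda'$ and these parameters has the same functions $D_\pm$. The series therefore remains convergent when $\Lambda^m$ is replaced by $\Lambda'^m$, and its $m$-th term is $O((\Lambda/\Lambda')^m)$.
\end{proof}

\subsection{The density of states and the correlation functions}

Let $\Xi_N$ be the point process of the eigenvalues of $\cH$, so that $\Xi_N(f)=\tr f(\cH)$. We write $\widetilde f(k)=\int e^{ikx}f(x)\,dx$.

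\begin{theorem}\label{corr}
Under the assumptions of Theorem~\ref{main}, $\Xi_N$ converges in distribution to a stationary point process $\Xi$ of density $\Lambda$, and all its correlation functions converge vaguely as measures. The distribution of $\Xi$ depends only on $\Lambda$ and $\mu$. If $\widetilde f_1,\dots,\widetilde f_n$ are smooth and have compact support, then $\av{\prod_\alpha\Xi(f_\alpha)}$ extends to an entire function of $\Lambda$.
\end{theorem}

In the original units, the first assertion includes the fact that the density of states at $e$ is $\nu(e)$.

\begin{proof}
By \eqref{mom} and the proof of Proposition~\ref{parseval}, both $J_N$ and the series \eqref{mainformula}, with absolute values under the integral sign, are locally bounded in the parameters. By Cauchy's formula we may differentiate under the limit, the sum and the integrals. Put $\tau(z)=\tr(\cH-z)^{-1}-\lambda p\mp i\pi\Lambda$ for $\pm\im z>0$. Dividing \eqref{mainformula} by the exponential factor and applying $\prod_\alpha(-\partial/\partial z_\alpha)$ at $z_\alpha=w_\alpha$, we get
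\begin{equation}\label{moments}
\lim_{N\to\infty}\av{\prod_{\alpha=1}^n\tau(z_\alpha)}=\sum_{m=0}^\infty\frac{\Lambda^m}{m!}\,\E\int_{\R^m}\widehat\Pi_+(h_m)\,\widehat\Pi_-(h_m)\,dx,
\end{equation}
where $\Pi_\pm(M)=\prod_{\sigma_\alpha=\pm1}\tr(M-z_\alpha\mp i\pi\Lambda)^{-1}$. The right-hand side vanishes when $n\ge1$ and all the signs are equal. In particular $\av{Y(z)}\to\pi\Lambda$.

By \eqref{moments}, all joint moments of the variables $Y(z)=\Xi_N(\im(\,\cdot-z)^{-1})$ converge. The limits depend only on $\Lambda$ and $\mu$, and are unchanged by a common real translation of the $z_\alpha$. By Lemma~\ref{expmom} they determine a unique distribution. The bound $\av{Y(z)}\le\pi b$, valid for all $z\in\C_+$, implies $\av{\Xi_N(|f|)}\le b\int|f|$. Since the Poisson kernels span a dense subspace of $L^1$, it follows that $\Xi_N(f)$ converges in distribution for every continuous integrable $f$. This proves the convergence of the point process. If $|f(x)|\le C/(1+x^2)$, then $|\Xi_N(f)|\le CY(i)$, so the moments converge as well.

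From now on, let $Y$ refer to the limiting process. For $u\in\R^n$, formula \eqref{moments} gives
\[
\av{\prod_\alpha\bigl(Y(u_\alpha+i\eta)-\pi\Lambda\bigr)}=\sum_m\Lambda^mc_m(u;\eta+\pi\Lambda),
\]
with functions $c_m(u;y)$ which do not depend on $\Lambda$. For $0<\Lambda'<y/\pi$ we have
\[
\sup_{u,m}\Lambda'^m|c_m(u;y)|<\infty .
\]
To see this, apply Schwarz's inequality to \eqref{moments} at coupling $\Lambda'$. By the same formula, the two resulting series are limits of averages of products of factors $|\tau(z_\alpha)|^2$. These are bounded uniformly in $u$, by H\"older's inequality and translation invariance.

Define $\phi_{\alpha,\eta}$ by $\widetilde\phi_{\alpha,\eta}(k)=e^{\eta|k|}\widetilde f_\alpha(k)$. This transform and its derivative in $k$ are entire functions of $\eta$ with values in $L^2$. Hence $\phi_{\alpha,\eta}$ is entire with values in $L^1$. For $\eta>0$ we have $\Xi(f_\alpha)=\pi^{-1}\int\phi_{\alpha,\eta}(u)Y(u+i\eta)\,du$. So, for $0<\Lambda<y/\pi$,
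\[
\av{\prod_\alpha\Bigl(\Xi(f_\alpha)-\Lambda\int f_\alpha\Bigr)}=\pi^{-n}\sum_m\Lambda^m\int_{\R^n}c_m(u;y)\prod_\alpha\phi_{\alpha,y-\pi\Lambda}(u_\alpha)\,du .
\]
The right-hand side is analytic in the disc $|\Lambda|<y/\pi$, and $y$ is arbitrary.
\end{proof}

\section{Non-random perturbations}\label{secQ}

We begin with an example of type (Q). Let $W$ be symmetric, with zero diagonal and elements $\pm1$ elsewhere, and suppose that $\|W\|\le C\sqrt N$. Consider a product of elements $W_{i_ai_b}$ over a non-empty set of distinct pairs $\{a,b\}$. Its average over the two indices of one of these pairs is at most $\|W\|/N$ in modulus. The $W_{i_ai_b}$ therefore become independent symmetric signs. This is the usual counting argument for quasirandom graphs \cite{CGW}. Thus all such matrices produce the same level statistics as a matrix of independent random signs. An explicit one is the Paley matrix, whose elements are the Legendre symbols $\bigl(\frac{i-j}N\bigr)$ for a prime $N\equiv1\bmod4$, and whose norm is $\sqrt N$.

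We now prove the two lemmas which were left open in case (Q).

\begin{proof}[Proof of Lemma~\ref{basic}]
In part (a) all matrices are restricted to $T$. From $G(X+W-z)=1$ we get $GW\delta_j=\delta_j-(x_j-z)G\delta_j$. By \eqref{schur}, the part of this vector orthogonal to $\delta_j$ is
\[
\frac{x_j-z}{x_j-g_j(z)}\,G^{(j)}v_j .
\]
We have $|g_j(z)|\le|z|+\|W\|+\|W\|^2/\eta\le CN$. On the event $|x_j|\ge N/(4b)$ it follows that $\im g_j(z)\le C(1+\|GW\delta_j\|^2)$. For $j\notin S$, this event has probability at least $1/2$ and is independent of $\Omega^{(j)}$ and $g_j(z)$. Hence, for every non-decreasing $\psi\ge0$,
\begin{equation}\label{transfer}
\av{\Omega^{(j)}\psi(\im g_j(z))}\le C\av{\Omega\,\psi\bigl(C+C\|GW\delta_j\|^2\bigr)} .
\end{equation}
Since $\sum_j\|GW\delta_j\|^2\le\|W\|^2\|G\|_2^2\le CNY$, this proves (a).

For (b), note that $W_{SS^c}W_{S^cS}=(W^2)_S-(W_S)^2$, and that the last term is $o(N)$. Since $\|W^2/N\|_2^2=O(N)$, a randomly chosen off-diagonal element of $W^2/N$ tends to zero. For independent uniform indices $i_0,\dots,i_n$, the diagonal element $(W^2)_{i_0i_0}/N$ differs from $n^{-1}\sum_{a=1}^n|W_{i_0i_a}|^2$ by $O(n^{-1/2})$ in $L^2$, by the fourth moment bound. The latter quantity tends to $1$ in probability if we let $N\to\infty$ and then $n\to\infty$.
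\end{proof}

\begin{proof}[Proof of Lemma~\ref{self}]
From $|g_j(z)|\le|z|+|W_{jj}|+\|v_j\|\,\|G^{(j)}v_j\|$ we obtain $|g_j(z)|^2\le CN\im g_j(z)$. The same inequality, with another constant, holds for every $\xi\in B(g_j)$. So the points $\zeta=g_j(z)/N$ and $\zeta=\xi/N$ lie in a fixed disc $|\zeta|^2\le C\im\zeta$. As $\nu$ is H\"older continuous near $e$, the function $\mathfrak m$ extends continuously to the real axis near $e$. The functions $\lambda\mathfrak m(e+\lambda\zeta)$ and $(1/s-\zeta)^{-1}$ are therefore continuous on the closed disc, and they agree at $\zeta=0$. Part (a) follows, since
\begin{equation}\label{meantr}
\av{\tr G}=\frac1N\sum_{j\notin S}\av{s_t(g_j(z))}+O(1).
\end{equation}
We also see that $\epsilon_N(g_j)$ is bounded, and that on the event $\im g_j\le\epsilon N$ it is small with $\epsilon$, uniformly in $N$. Put
\[
I_N(L)=\frac1N\sum_{j\notin S}\av{\omega^{(j)}\,\im g_j\,\one_{\im g_j>L}} .
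\]
In view of \eqref{key} and \eqref{mom}, part (b) will follow if $I_N(\epsilon N)\to0$ for every $\epsilon>0$.

Take $z=i$. Let $P$ be the projection on the sites $l\notin S$ with $|x_l|>R$, and let $q_j=1+\|(1-P)W\delta_j\|^2$. Then $1+\|GW\delta_j\|^2\le2q_j+2\|GPW\delta_j\|^2$. We use \eqref{transfer}, together with the inequality $(a+a')\one_{a+a'>L}\le2a\one_{a>L/2}+2a'$ for $a,a'\ge0$. Since $\|GP\|_2^2\le Y$, Schwarz's inequality gives
\begin{equation}\label{IN}
I_N(L)\le\frac CN\sum_j\av{\omega\,q_j\one_{q_j>cL}}+C\av{\|GP\|_2^2}^{1/2}.
\end{equation}
Choose $L=\epsilon N$ and $R=N^{3/4}$. We have $q_j\le CN$ and $q_j\le1+N^{1/5}\tr(1-P)$. Apart from the frozen sites, $\tr(1-P)$ is a binomial variable of mean $O(N^{3/4})$. The probability that it exceeds $c\epsilon N^{4/5}$ is smaller than any power of $N$, so the first term in \eqref{IN} tends to zero. For the second term, the identity $GP=(1-GW)(X-i)^{-1}P$ gives
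\[
\av{\|GP\|_2^2}\le\frac CR+\frac{C\|W\|^2}{R^2}\av Y\to0 .
\]
This proves (b).

The proof of Proposition~\ref{golden} used only parts (a) and (b), so we may use that proposition to prove (c). Let $S=\emptyset$, $t=0$, and
\[
\vartheta_N(R)=\frac1N\sum_j\av{\int_{|x|>R}\im\frac1{x-g_j}\,dx}=\pi-\int_{-R}^R\frac1N\sum_j\im\av{\frac1{x-g_j}}dx .
\]
By Proposition~\ref{golden}, with $m=1$ and $F$ of kind (ii), we may replace $\av{(x-g_j)^{-1}}$ in the last integral by $(x+W_{jj}-i-s)^{-1}$. The empirical distribution of the $W_{jj}$ converges, and so $\lim_R\limsup_N\vartheta_N(R)=0$. Moreover,
\begin{equation}\label{twobounds}
\av{\|GP\|_2^2}=\sum_j\av{\im G_{jj}\one_{|x_j|>R}}\le b\,\vartheta_N(R),\qquad \frac1N\sum_j\Prob(|g_j|\ge R)\le\frac2\pi\vartheta_N(R).
\end{equation}
The second bound holds because $[-R,R]$ subtends an angle of at most $\pi/2$ at a point of modulus at least $R$.

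For fixed $R$, we have $\av{q_j^2}\le C_R(1+N^{-1}\sum_l|W_{lj}|^4)$. By H\"older's inequality and \eqref{mom}, the first term in \eqref{IN} is then at most $C_RL^{-1/2}$. The first bound in \eqref{twobounds} now gives $\lim_L\limsup_NI_N(L)=0$. Finally,
\[
\frac1N\sum_j\av{\omega^{(j)}\im g_j\one_{|g_j|>R}}\le I_N(L)+CL\,\vartheta_N(R)^{1/2}
\]
by the second bound. Letting $N$, $R$ and $L$ tend to infinity in this order, we obtain (c).
\end{proof}

\section{The two-point correlation function}

A stationary point process with locally finite second moments has a symmetric spectral measure, which determines its two-point function \cite[Section 8.2]{DV}. We shall see that the spectral measure of $\Xi$ has a density. The form factor $K$ is this density, normalized by
\begin{equation}\label{defK}
\Var\Xi(f)=\frac\Lambda{2\pi}\int|\widetilde f(k)|^2K(k)\,dk .
\end{equation}
Thus $K=1$ for uncorrelated levels, and the Heisenberg time is $k=2\pi\Lambda$.

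\subsection{The form factor}

For $\ell\in\R_+^m$ we define an $m\times m$ matrix by
\begin{equation}\label{defU}
U_m(\ell)=\oint\!\cdots\!\oint\bigl(\diag\zeta+iV\bigr)^{-1}\prod_{j=1}^me^{\ell_j\zeta_j}\frac{d\zeta_j}{2\pi i},
\end{equation}
where the contours are circles about the origin of radius larger than $\|V\|$. Expanding in powers of $V$, we find
\begin{equation}\label{walks}
U_m(\ell)_{aa'}=\sum_{(j_0,\dots,j_r)}(-i)^rV_{j_0j_1}\cdots V_{j_{r-1}j_r}\prod_{j=1}^m\frac{\ell_j^{\,n_j-1}}{(n_j-1)!}.
\end{equation}
The sum runs over the walks from $j_0=a$ to $j_r=a'$ which visit every site, and $n_j\ge1$ is the number of visits to $j$. So $U_m(\ell)$ is the amplitude for spending a time $\ell_j$ at each site $j$. Densities of this kind for Markov chains are studied in \cite{BHK}. From now on, $\E$ includes an average over a point $\ell$ distributed uniformly on the simplex $\ell_j\ge0$, $\sum_j\ell_j=1$, whenever the argument $k\ell$ appears. We put $\varrho=|V_{12}|$.

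\begin{theorem}\label{ff}
For every $\Lambda>0$, and every $\mu$ of mean zero and variance one, the process $\Xi$ has the form factor
\begin{equation}\label{Kseries}
K(k)=e^{-2\pi\Lambda k}\sum_{m=1}^\infty\frac{(2\pi\Lambda k)^{m-1}}{(m-1)!}\,\kappa_m(k),\qquad \kappa_m(k)=\frac1{m!}\,\E\bigl|\tr U_m(k\ell)\bigr|^2\qquad(k>0).
\end{equation}
The coefficients satisfy $0\le\kappa_m\le m$, so that $K(k)$ is an entire function of $\Lambda$. For $m\ge2$, $\kappa_m(k)\to0$ as $k\to0$. If $\mathrm J_1$ denotes the Bessel function,
\begin{equation}\label{kappa2}
\kappa_1(k)=1,\qquad \kappa_2(k)=\E\Bigl[\varrho^2-\frac\varrho k\,\mathrm J_1(2k\varrho)\Bigr].
\end{equation}
\end{theorem}

\begin{proof}
Let $\widehat G_m(z)$ be the value of $\widehat F(h_m)$ for $F(M)=(M-z)^{-1}$. We first show that
\begin{equation}\label{laplace}
\widehat G_m(z)=i\int_{\R_+^m}U_m(\ell)\,e^{-i\sum_j\ell_j(x_j-z)}\,d\ell\qquad(z\in\C_+).
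\end{equation}
When $\im z$ is large, we expand each Green's function in powers of $V$. The alternating sum retains exactly the walks which visit every site. Then \eqref{laplace} follows from \eqref{walks} and
\[
(x-z)^{-n}=i^n\int_0^\infty\frac{\ell^{\,n-1}}{(n-1)!}\,e^{-i\ell(x-z)}d\ell .
\]
To continue the identity analytically, fix $\epsilon>0$ and $R>\epsilon+\|V\|+2\|V\|^2/\epsilon$. Suppose that each $\zeta_j$ satisfies $\re\zeta_j\ge\epsilon$ or $|\zeta_j|\ge R$. The block of $\diag\zeta+iV$ on the sites with $\re\zeta_j<\epsilon$ has an inverse of norm at most $(R-\|V\|)^{-1}$. Its Schur complement has real part at least $\epsilon/2$, so the whole matrix is invertible. The contours in \eqref{defU} can therefore be moved to the boundary of $\{|\zeta|\le R,\ \re\zeta\le\epsilon\}$. This gives $U_m(\ell)=O(e^{\epsilon\sum\ell_j})$ for fixed $V$, and \eqref{laplace} holds throughout $\C_+$.

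By Plancherel's theorem,
\begin{equation}\label{planch}
\E\int_{\R^m}\|\widehat G_m(iy)\|_2^2\,dx=(2\pi)^m\int_0^\infty e^{-2yk}\frac{k^{m-1}}{(m-1)!}\,\E\|U_m(k\ell)\|_2^2\,dk ,
\end{equation}
and the same identity holds with $|\tr(\cdot)|$ in place of $\|\cdot\|_2$. By \eqref{moments}, $\av{\tau(i\eta)^2}\to0$. Hence
\[
\Var Y(i\eta)=\frac12\lim_{N\to\infty}\av{|\tau(i\eta)|^2}=\frac12\sum_{m\ge1}\frac{\Lambda^m}{m!}\,\E\int\bigl|\tr\widehat G_m(i\eta+i\pi\Lambda)\bigr|^2dx .
\]
By \eqref{planch} for the trace, this equals $\pi\Lambda\int_0^\infty e^{-2\eta k}K(k)\,dk$, with $K$ given by \eqref{Kseries}. On the other hand, $Y(i\eta)=\Xi(f)$ with $\widetilde f(k)=\pi e^{-\eta|k|}$. The uniqueness of Laplace transforms identifies the spectral measure, and proves \eqref{Kseries}.

The bound on $\kappa_m$ comes from a sum rule. Let $b_m(y)$ denote the left-hand side of \eqref{planch}. We know that $\av{\|G(i\eta)\|_2^2}=\av{Y}/\eta\to\pi\Lambda/\eta$. Proposition~\ref{parseval} for kind (ii), with $\eta=y-\pi\Lambda$, gives
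\[
\sum_{m\ge1}\frac{\Lambda^m}{m!}\,b_m(y)=\frac{\pi\Lambda}{y-\pi\Lambda}\qquad(0<\Lambda<y/\pi).
\]
Comparing powers of $\Lambda$, we obtain $b_m(y)=m!\,(\pi/y)^m$. Inverting the Laplace transform in \eqref{planch}, we find
\begin{equation}\label{sumrule}
\E\|U_m(k\ell)\|_2^2=m!
\end{equation}
for almost every $k$. By Fatou's lemma, the left-hand side is at most $m!$ for every $k$. Since $|\tr U_m|^2\le m\|U_m\|_2^2$, we conclude that $\kappa_m\le m$.

At $\ell=0$, only the $m!$ walks which visit each site once remain in \eqref{walks}. Two different such walks with the same starting point and end point use different sets of edges, and so are orthogonal. Hence $\E\|U_m(0)\|_2^2=m!$. As $k\to0$, $U_m(k\ell)$ converges pointwise to $U_m(0)$, and its $L^2$ norm does not exceed that of the limit. It therefore converges in $L^2$. For $m\ge2$ we have $\tr U_m(0)=0$, and so $\kappa_m(k)\to0$.

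Finally, $U_1=1$, and \eqref{walks} gives
\[
\tr U_2(\ell)=(\ell_1+\ell_2)\sum_{n\ge1}\frac{(-\varrho^2)^n(\ell_1\ell_2)^{n-1}}{n!\,(n-1)!}.
\]
We square this series with the help of $\sum_n\binom qn\binom{q-2}{n-1}=\binom{2q-2}{q-1}$. The mean of $(\ell_1\ell_2)^{q-2}$ over the simplex is $(q-2)!^2/(2q-3)!$. For fixed $\varrho$, the mean of $\frac12|\tr U_2(k\ell)|^2$ is therefore
\[
\sum_{q\ge2}\frac{(-\varrho^2)^qk^{2q-2}}{q!\,(q-1)!}=\varrho^2-\frac\varrho k\,\mathrm J_1(2k\varrho).\qedhere
\]
\end{proof}

The expression \eqref{kappa2} for $\kappa_2$ is infinite when $\E\varrho^2=\infty$. Finite variance is thus necessary for the terms of the series \eqref{Kseries} to exist.

\subsection{Dependence on the distribution of the matrix elements}

\begin{corollary}
Let $\mu$ have mean zero and variance one.

{\rm(a)} For $k>0$, with an absolute constant in the error term,
\[
K(k)=1-2\pi\Lambda\,\E\bigl[\varrho\,\mathrm J_1(2k\varrho)\bigr]+O(\Lambda^2k^2).
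\]

{\rm(b)} Suppose that $\varrho$ has different distributions under two such measures $\mu$ and $\mu'$. Then the values of $\Lambda$ at which their two-point functions coincide have no finite accumulation point.

{\rm(c)} For fixed $u>0$, $K(u/\Lambda)\to e^{-2\pi u}$ as $\Lambda\to\infty$.

{\rm(d)} For fixed $\Lambda$, the variance of the number of points of $\Xi$ in an interval which contains $r$ points on average is
\[
\Sigma^2(r)=r-4\Lambda^2\log r+o(\log r)\qquad(r\to\infty).
\]
\end{corollary}

\begin{proof}
Since $0\le\kappa_m\le m$, formula \eqref{Kseries} gives
\begin{equation}\label{smallk}
K(k)=1-2\pi\Lambda k\,(1-\kappa_2(k))+O(\Lambda^2k^2),
\end{equation}
which is (a).

For (b), suppose that the two form factors agree almost everywhere along a bounded sequence of distinct values of $\Lambda$. As they are entire in $\Lambda$, the two coefficients $\kappa_2$ agree almost everywhere. Now
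\[
\int_0^\infty e^{-2yk}\,\E\bigl[\varrho\,\mathrm J_1(2k\varrho)\bigr]dk=\frac12-\frac y2\,\E\frac1{\sqrt{y^2+\varrho^2}}
=\frac12-\frac y2\int_0^\infty e^{-ty^2}\,\E e^{-t\varrho^2}\frac{dt}{\sqrt{\pi t}} .
\]
So $\kappa_2$ determines $\E e^{-t\varrho^2}$, and hence the distribution of $\varrho$. This is a contradiction.

Part (c) follows from Theorem~\ref{ff} by dominated convergence.

For (d), formula \eqref{defK} gives
\[
\Sigma^2(r)=\frac{2\Lambda}\pi\int_0^\infty K(k)\,\frac{1-\cos(kr/\Lambda)}{k^2}\,dk .
\]
The left-hand side is bounded for $0\le r\le\Lambda$, and averaging over this range shows that $\int_1^\infty k^{-2}K(k)\,dk<\infty$. If $K$ is replaced by $1$, the right-hand side equals $r$. Finally, $K(k)-1=-2\pi\Lambda k+o(k)$ as $k\to0$, by \eqref{smallk}. Inserting this in the integral gives the logarithmic term.
\end{proof}

For Gaussian $\mu$, part (a) reduces to the two-level term of \cite{LS,YK}, now with a bound on the remainder. The limit in (c) was derived for the unitary Gaussian model in \cite{KKCA}, and its universality has been studied by replica methods in \cite{VCST,DCHTV}. Parts (c) and (d) show that, at long distances, the leading correlations depend only on the variance of the perturbation. Part (b) shows that this fails for the full two-point function. For instance, a matrix of random signs and a matrix of the Gaussian Orthogonal Ensemble give different crossover statistics at every $\Lambda$ outside a discrete set.

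\section*{Appendix A: Probabilistic preliminaries}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Let $F$ be a square integrable function of independent variables $x_1,\dots,x_N$, with values in a finite-dimensional Hilbert space. Its Hoeffding components $F_{=S}=\sum_{T\subset S}(-1)^{|S\setminus T|}\av{F|T}$ sum to $F$ \cite{Hoe,ES}. The component $F_{=S}$ depends only on $x_S$, and $\E_lF_{=S}=0$ for $l\in S$. Components with different sets $S$ are therefore orthogonal. Those with $S\ni j$ sum to $F-\E_jF$, and they remain orthogonal when $x_j$ is fixed. Hence, for any function $\psi\ge0$,
\begin{equation}\label{hoeff}
\sum_{S\ni j}\av{|F_{=S}|^2\,\psi(x_j)}=\av{|F-\E_jF|^2\,\psi(x_j)} .
\end{equation}

For a positive random variable $f$, let $\Ent f=\av{f\log f}-\av f\log\av f$. Let $Z$ be a bounded real function of finitely many independent variables, and let $Z^{(j)}$ be any bounded real function which does not depend on the $j$-th variable. With $\phi(y)=e^y-y-1$, the modified logarithmic Sobolev inequality \cite[Theorem 6.6]{BLM} states that, for real $u$,
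\begin{equation}\label{lsi}
\Ent(e^{uZ})\le\sum_j\av{e^{uZ}\,\phi\bigl(-u(Z-Z^{(j)})\bigr)} .
\end{equation}
The duality formula for the entropy \cite[Section 4.9]{BLM} gives, for bounded real $\psi$,
\begin{equation}\label{dual}
\av{f\psi}\le\Ent f+\av f\log\av{e^\psi}.
\end{equation}
The way these two inequalities are combined in Lemma~\ref{expmom} is the standard entropy method, as described in \cite[Chapter 6]{BLM}.

\section*{Appendix B: The self-energy for Wigner matrices}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

We prove Lemma~\ref{self} in case (W). All bounds below are uniform over the auxiliary ensembles. For a set $T$ and a site $j\in T$, write $g=g_j(z)$, $\Gamma=G^{(j)}$ and $v=v_j$, and let $\E_v$ be the average over $v$. The variables $\rho_l=|v_l|^2$ are independent of each other and of $\Gamma$, and have a common distribution of mean one. Put
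\[
\zeta_l=\rho_l\Gamma_{ll},\qquad d=\sum_l\zeta_l,\qquad \Theta=1+|g-d| .
\]
Since $\E_v\bigl|\sum_{l\ne l'}\bar v_l\Gamma_{ll'}v_{l'}\bigr|^2\le2\|\Gamma\|_2^2$, Lemma~\ref{expmom} gives $\av{\Theta^2}\le C$.

\medskip\noindent\emph{The tail of $g$.} We have $\Gamma_{ll}=(x_l-g_l')^{-1}$, where $g_l'$ is the self-energy of $l$ in $T\setminus\{j\}$. So $\Prob(|\Gamma_{ll}|>u)\le2b/(Nu)$ for $l\notin S$, and $|\Gamma_{ll}|\le1/\eta$ for all $l$. It follows that, for all $L>0$,
\begin{equation}\label{weak}
\sum_l\Prob(|\zeta_l|>L)\le\frac CL,\qquad \sum_l\av{\min(|\zeta_l|,L)^2}\le CL .
\end{equation}
For $y\ge0$, the function $\varphi_y(\zeta)=\zeta/(1-iy\zeta)$ has Lipschitz constant at most $1$ on the closed upper half-plane, and there
\[
|\varphi_{1/L}(\zeta)|\le\min(|\zeta|,L),\qquad |\zeta-\varphi_{1/L}(\zeta)|\le|\zeta|^2/L .
\]
By \eqref{weak} and Markov's inequality, $d$ differs from $\sum_l\varphi_{1/L}(\zeta_l)$ by at most $L$, except on an event of probability at most $C/L$. By Chebyshev's inequality for fixed $\Gamma$, and with an exception of the same size, this sum differs by at most $L$ from
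\begin{equation}\label{centre}
\E_v\sum_l\varphi_{1/L}(\zeta_l)=\int\mu(da)\,|a|^2\,Z_{|a|^2/L},\qquad Z_y=\sum_l\varphi_y(\Gamma_{ll})=\sum_l\frac1{x_l-g'_l-iy}.
\end{equation}
Let $\mathcal L$ be the maximum of $\av{\log(1+|g|)}$ over all $T$ and $j\in T$. It is finite for each $N$. Integrating the $l$-th term of $Z_y$ over $x_l$ and using \eqref{st}, we get $|\av{Z_y}|\le C(1+\mathcal L)$. Lemma~\ref{expmom}, applied to the real and imaginary parts of $\varphi_y$, bounds the variance of $Z_y$. Both estimates are uniform in $y$, so the modulus of \eqref{centre} has mean at most $C(1+\mathcal L)$. Altogether,
\[
\Prob(|g|>4L)\le C(1+\mathcal L)/L .
\]
Integrating this inequality, we find $\mathcal L\le C+\log(1+\mathcal L)$. Thus $\mathcal L\le C$, and
\begin{equation}\label{gtail}
\Prob(|g|>L)\le C/L,\qquad \av{|g|^{1/2}}+\av{|d|^{1/2}}\le C .
\end{equation}
Part (a) of the lemma follows from \eqref{meantr} and \eqref{st}. We may now use \eqref{mom}.

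\medskip\noindent\emph{Uniform integrability.} From here on $z=i$, $T$ is the set of all sites, and $y_l=\im\Gamma_{ll}$. For any $R>0$,
\[
\im g\le\Theta+RY^{(j)}+\sum_l\rho_l\one_{\rho_l>R}\,y_l .
\]
After multiplication by $\omega^{(j)}$, the first two terms are bounded in $L^{3/2}$. The third has mean $\av{\omega^{(j)}Y^{(j)}}\int_{|a|^2>R}|a|^2\mu(da)$, which is small for large $R$. So $\omega^{(j)}\im g$ is uniformly integrable. Together with \eqref{gtail}, this proves part (c), uniformly over the auxiliary ensembles.

\medskip\noindent\emph{The interpolation error.} We claim that
\begin{equation}\label{angle}
\av{\omega^{(j)}(\im g)^{3/4}|g|^{1/4}}\le C .
\end{equation}
On the event $\im g\le2\Theta$, this follows from H\"older's inequality with exponents $8$, $8/3$ and $2$. On the complementary event, $\im d\ge\Theta\ge1$, so that $\im g\le2\im d$ and $|g|\le2|d|$. There we have, for every $l$,
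\[
\frac{|d|}{\im d}\le\frac{|\Gamma_{ll}|}{y_l}+|d-\zeta_l| ,
\]
and consequently
\[
(\im d)^{3/4}|d|^{1/4}\le\sum_l\rho_ly_l\Bigl[\Bigl(\frac{|\Gamma_{ll}|}{y_l}\Bigr)^{1/4}+|d-\zeta_l|^{1/4}\Bigr].
\]
Since $d-\zeta_l$ does not depend on $\rho_l$, and $\E_v|\zeta_l|^{1/4}\le1$, the average of the right-hand side over $v$ is at most
\[
\sum_ly_l^{3/4}|\Gamma_{ll}|^{1/4}+Y^{(j)}\bigl(1+\E_v|d|^{1/4}\bigr).
\]
The second term, multiplied by $\omega^{(j)}$, has bounded mean by \eqref{gtail}. In the first term, each frozen site contributes at most $1$. For $l\notin S$, we bound $\omega^{(j)}$ by a constant times the same weight with $l$ removed as well, using \eqref{onesite}, and then integrate over $x_l$. This produces a factor at most
\[
\frac bN\int\frac{(\im g_l')^{3/4}}{|x-g_l'|^{7/4}}\,dx=\frac CN .
\]
Summing over $l$ proves \eqref{angle}.

By \eqref{st}, $\epsilon_N(g)\le C(|g|/\im g)^{1/8}$. By Schwarz's inequality and \eqref{angle}, the event $|g|>L$ therefore contributes at most
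\[
C\av{\omega^{(j)}\im g\,\one_{|g|>L}}^{1/2}
\]
to $\av{\omega^{(j)}\im g\;\epsilon_N(g)}$. We have just seen that this is uniformly small for large $L$. On the event $|g|\le L$, the point $g$ lies in a compact subset of $\C_+$, because $\im g\ge1$. There $\epsilon_N\to0$ uniformly, by \eqref{st}. This proves part (b). \qed

\end{document}
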